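# The Capacity Exponent of Distributed Dense Associative Memory with Noisy Hebbian Weights and Subexponentially Many Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributed Dense Associative Memory adds the feature vectors of its patterns into one weight vector of fixed length $Y$. We determine how many patterns it can hold when both the features and the retrieval dynamics are chosen optimally. The patterns are uniformly random strings of $D$ bits, and a random fraction $\tau$ of the query is flipped or occluded. The weights carry Gaussian noise whose covariance is a $2^{-o(D)}$ fraction of their own. Retrieval may be any adaptive computation that reads $2^{o(D)}$ linear combinations of the weights.

In this model, $Y=2^{yD}$ weights store $2^{C(y)D+o(D)}$ patterns, for an explicit function $C$. Above this rate, no feature map and no dynamics improves on the query. Below it, a classical higher-order Hebbian network retrieves exactly. Since $C(y)<y$, exponential capacity costs polynomially more weights than patterns. For bit flips, the capacity of nearest-pattern decoding is first reached when $y$ equals the first linear programming bound of coding theory. The converse rests on a sharp inequality for low-rank kernels.

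## 1 Introduction

The Hopfield network [1] can keep its $K$ patterns as a list, or it can add their outer products into one matrix. The two forms have the same energy, but only the second has a size independent of $K$. Dense Associative Memories (DenseAMs) raise the capacity from linear to exponential in the number of neurons $D$ [2, 3]. The exponential models are normally written in the first form.

Hoover, Chau, Strobelt, Ram and Krotov [4] call these forms the **memory representation** and the **distributed representation**. They give DenseAMs a distributed representation, DrDAM, of the form

$$
\mathbf T=\sum_{\mu=1}^K\varphi(\xi^\mu)\in\mathbb R^Y,\qquad E(x)=-Q\big(\langle \mathbf T,\varphi(x)\rangle\big),\tag{1}
$$

where $\varphi$ is a random feature map and $Q$ is a scalar function. They bound the distance between the trajectories of the two representations, and they compare four feature maps experimentally. This leaves open what the approach can achieve at best: *how many patterns can $Y$ distributed weights hold, if we may use any features and any recurrent dynamics?*

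We answer this at the exponential scale, for random binary patterns. We assume that the weights are noisy, at a relative level $2^{-o(D)}$ in every direction, and that retrieval reads $2^{o(D)}$ linear combinations of them. The second assumption covers gradient descent on (1) with any subexponential number of layers.

**Contributions:**

- We bound the signal that any kernel of rank $Y$ can obtain from a corrupted query, with the sharp exponent (Theorem 1).
- Under the assumptions above, we deduce a converse for all feature maps and all adaptive retrieval procedures (Theorem 2). It gives the exact capacity exponent for random bit flips and for random occlusion (Theorem 3).
- In the same model, reaching the rate $1-h(\tau)$ of nearest-pattern decoding under bit flips takes a weight exponent of exactly $h\big(\tfrac12-\sqrt{\tau(1-\tau)}\big)$, where $h$ is the binary entropy (Corollary 1). This is the function in the McEliece–Rodemich–Rumsey–Welch bound [5].
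- For features of norm at most one, with independent noise on the weights and on the learning rates, we prove a weaker lower bound on $Y$ that is still superlinear in $K$ (Theorem 4).

Earlier exponential capacity results analyze particular energies and place no budget on the weights [3, 6]. The network that attains our bound is the higher-order Hebbian network [7, 8], with order proportional to $D$. Its analysis is a standard signal-to-noise calculation, and our contribution is the proof that nothing in the model does better. Recent work studies the cross-talk of given finite-feature kernels [9], Welch-type bounds for rank-limited kernels [10], and the capacity of linear key–value memories [11, 12]. The converses in [10–12] concern a single read-out at a stored key. The overhead we find is caused by corruption of the query, and it survives recurrence. The near neighbor lower bounds of [13] cover hashing schemes and one or two cell probes. They are incomparable with ours, which need additive storage and noise but let every read involve all the weights.

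Our proof uses several known ideas. Comparing with a memory from which the target has been removed follows the lower bounds for statistical queries [14] and adaptive sensing [15]. The main external tool is the matrix Hanner inequality, proved by Ball, Carlen and Lieb for $p\ge4$ [16] and by Heinävaara for all $p\ge2$ [17]. Kirshner and Samorodnitsky [18] used the scalar Hanner inequality inductively to prove extremal properties of Krawtchouk polynomials, and our exponent for flips is closely related to their moment exponent. Our block estimates are cases of Audenaert's norm compression inequality, which he proved for $p\ge4$ [19]. Fang [20] recently treated triangular blocks for smaller $p$. We derive the cases we need below.

## 2 Technical background

Logarithms are to base 2. The model consists of three assumptions.

**(A1) Patterns and queries.** The patterns $\xi^1,\dots,\xi^K$ are independent and uniform on $\{\pm1\}^D$. The query $x$ is obtained from $\xi^1$ by choosing $t=\lfloor\tau D\rfloor$ coordinates uniformly at random. These are either all *flipped* ($0<\tau<\frac12$) or all *occluded*, that is, set to zero ($0<\tau<1$). We write $\mathcal X$ for the set of all possible queries.

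**(A2) Noisy Hebbian weights.** The map $\varphi:\{\pm1\}^D\to\mathbb R^Y$ is arbitrary. Let $\Sigma$ be the covariance of $\varphi(\xi)$ for uniform $\xi$. The stored vector is

$$
\mathbf T=\sum_{\mu=1}^K\varphi(\xi^\mu)+\delta Z,\qquad Z\sim\mathcal N(0,K\Sigma),\quad 0<\delta\le1,\tag{2}
$$

where $Z$ is drawn once, independently of everything else.

**(A3) Retrieval by linear reads.** A retrieval procedure knows $\varphi$ and receives $x$. It makes at most $R$ *reads*, each returning $\langle u,\mathbf T\rangle$ for a vector $u$ of its choice. The choice may depend on $x$, on earlier answers and on random coins. It then outputs $\hat\xi\in\{\pm1\}^D$. Its computation is unrestricted.

Random features are covered by conditioning on their seed. One gradient step on (1) uses $D+1$ reads. Assumption (A3) also allows different features for reading and writing, adaptive step sizes, momentum and hidden neurons.

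Assumption (A2) says that every fixed read has noise equal to $\delta$ times its noise-free standard deviation. For uncorrelated features this is independent noise on each weight. Taking $\delta=2^{-o(D)}$ amounts to $o(D)$ bits of precision. Some such assumption is necessary. With $\delta=0$, one could number the strings by $j(\xi)$ and take the scalar feature $\varphi(\xi)=(K+1)^{j(\xi)}$. One read would then reveal all the patterns.

Without any reads, the least expected fraction of wrong bits is $\varepsilon_0=\tau$ for flips and $\varepsilon_0=\tau/2$ for occlusion. As $D\to\infty$ with $\tau$ fixed, we say that retrieval **succeeds** if $\Pr[\hat\xi=\xi^1]\to1$. It **fails completely** if this probability tends to $0$ and the expected fraction of wrong bits is at least $\varepsilon_0-o(1)$.

Nearest-pattern decoding is the zero-temperature limit of the memory representation. For $K=\lfloor2^{\alpha D}\rfloor$ its threshold is $\alpha=C_*$, where $C_*=1-h(\tau)$ for flips and $C_*=1-\tau$ for occlusion.

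### 2.1 Schatten norms

For a matrix $A$, let $\|A\|_p$ be the $\ell_p$ norm of its singular values. For $p\ge2$, Hölder's inequality and interpolation give

$$
\operatorname{tr}(A^\top B)\le\|A\|_p\,\|B\|_1^{1-2/p}\,\|B\|_2^{2/p}.\tag{3}
$$

The matrix Hanner inequality [17, Corollary 1.1] states that, for all $p\ge2$,

$$
\|A+B\|_p^p+\|A-B\|_p^p\le\big(\|A\|_p+\|B\|_p\big)^p+\big|\|A\|_p-\|B\|_p\big|^p.\tag{4}
$$

## 3 Distributed memories with arbitrary features

We first define the capacity function. Put $\nu_*=\frac12-\sqrt{\tau(1-\tau)}$ for flips and $\nu_*=\frac{1-\tau}2$ for occlusion, and let $y_*=h(\nu_*)$. Given $y>0$, let $\nu\in(0,\nu_*]$ solve $h(\nu)=\min(y,y_*)$. Define

$$
C(y)=\begin{cases}h(\nu)+2\Lambda(\nu,\tau)&\text{for flips},\\[2pt](1-\tau)\,h\!\left(\dfrac{\nu}{1-\tau}\right)&\text{for occlusion}.\end{cases}\tag{5}
$$

Here

$$
\Lambda(\nu,\tau)=(1-\nu)\log(1+z)+\nu\log(1-z)-\tau\log z-h(\tau),
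$$

and $z$ is the smaller root of

$$
(1-\tau)z^2-(1-2\nu)z+\tau=0.\tag{6}
$$

All results in this section hold for both corruptions. The proofs are in Appendix B.

**Proposition 1.** *The function $C$ is continuous in $(y,\tau)$. It increases strictly from $0$ to $C_*$ on $(0,y_*]$ and is constant afterwards. Moreover, $C(y)<y$ for every $y>0$.*

Consider the parity features $\varphi_S(x)=\prod_{i\in S}x_i$, indexed by the sets $S$ of size $n$, with energy $E(x)=-\langle\mathbf T,\varphi(x)\rangle$. A *sweep* sets $x_i\leftarrow\operatorname{sign}(-\partial E/\partial x_i)$ for $i=1,\dots,D$ in turn. It uses $D$ reads and never increases the energy.

**Proposition 2.** *Assume (A1) and (A2), with $K=\lfloor2^{\alpha D}\rfloor$ and $0<\alpha<C(y)$. There is an order $n$ with $\binom Dn\le2^{yD}$ such that, with probability $1-2^{-\Omega(D)}$, one sweep takes $x$ to $\xi^1$ and $\xi^1$ is a fixed point.*

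The converse begins with an inequality for kernels. For $k:\mathcal X\times\{\pm1\}^D\to\mathbb R$, write $\bar k$ for the matrix $k/\sqrt{|\mathcal X|2^D}$. Then $\|\bar k\|_2^2$ is the mean square of $k$ between a query and an unrelated pattern, which measures cross-talk.

**Theorem 1 (signal of a low-rank kernel).** *Assume (A1), with $\tau D$ an integer, and let $y>0$. If $\|\bar k\|_2\le1$ and $\|\bar k\|_1\le2^{yD/2}$, then*

$$
\mathbb E\,|k(x,\xi^1)|\le(D+1)\,2^{C(y)D/2}.
$$

*In particular, every $k$ of rank at most $2^{yD}$ satisfies $\mathbb E|k(x,\xi^1)|\le(D+1)2^{C(y)D/2}\|\bar k\|_2$.*

The kernel need not be symmetric, positive definite or shift-invariant. The difficulty lies in the absolute value. Without it, one would only need the singular values of the adjacency matrix between patterns and their queries. But a recurrent network can exploit a signal of either sign, so we must control every signing of that matrix. In general, entrywise domination controls Schatten norms only at even integers $p$ [21], whereas the curve (5) needs every real $p\ge2$. Lemma 2 supplies this control.

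**Theorem 2 (converse for all dynamics).** *Assume (A1)–(A3), with $\tau D$ an integer, $y>0$ and $Y\le2^{yD}$. Put*

$$
\Delta=2\sqrt{D+1}\left(\frac{R\,2^{C(y)D}}{\delta^2K}\right)^{1/4}.
$$

*For every feature map and every retrieval procedure, $\Pr[\hat\xi=\xi^1]\le2^{-t}+\Delta$, and the expected fraction of wrong bits is at least $\varepsilon_0-\Delta$.*

The resulting bound on $K$ grows only linearly with the number of reads, and by a factor of four with each bit of precision. Neither changes the exponent in the subexponential range.

**Theorem 3 (capacity).** *Assume (A1)–(A3) with $\delta=2^{-o(D)}$. Fix $\alpha,y>0$ and let $K=\lfloor2^{\alpha D}\rfloor$.*

1. *If $\alpha<C(y)$, there is a feature map with $Y\le2^{yD}$ for which energy descent succeeds using $D$ reads.*
2. *If $\alpha>C(y)$, then for every feature map with $Y\le2^{yD}$, every procedure using $2^{o(D)}$ reads fails completely.*

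**Corollary 1.** *In the setting of Theorem 3, let $0<\alpha<C_*$. The infimum of the weight exponents $y$ that allow success with $2^{o(D)}$ reads is $C^{-1}(\alpha)$. It is strictly larger than $\alpha$, and it tends to $y_*$ as $\alpha\uparrow C_*$. A successful memory with only $Y\le K2^{o(D)}$ weights needs at least $2^{(\alpha-C(\alpha))D-o(D)}$ reads.*

For strongly correlated features, the noise in (2) is also correlated. The next result shows that a polynomial overhead remains under independent noise. It applies to the SinCos features of [4], which have unit norm, at every temperature.

**Theorem 4 (independent noise).** *Assume (A1) and (A3). In place of (A2), let $\|\varphi(\xi)\|\le1$ for all $\xi$, and let*

$$
\mathbf T=\sum_{\mu=1}^K(1+\delta g_\mu)\,\varphi(\xi^\mu)+\delta\sqrt{K/Y}\,G,\tag{7}
$$

*where the $g_\mu$ and the entries of $G$ are independent standard Gaussians. Let $K=\lfloor2^{\alpha D}\rfloor$ with $\alpha>0$, and let $\delta=2^{-o(D)}\le1$. If $Y\le2^{yD}$ for a fixed $y<2\alpha-C(\alpha)$, then every procedure using $2^{o(D)}$ reads fails completely.*

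## 4 Numerical evaluation

The table evaluates our formulas at full capacity; it reports no simulations. In the model of Theorem 3, storage rates approaching $C_*$ cost about $K^{y_*/C_*}$ weights.

| Corruption | $\tau$ | $C_*$ | $y_*$ | $y_*/C_*$ |
|---|---|---|---|---|
| Flips | 0.1 | 0.531 | 0.722 | 1.36 |
| Flips | 0.2 | 0.278 | 0.469 | 1.69 |
| Flips | 0.3 | 0.119 | 0.250 | 2.11 |
| Occlusion | 0.4 | 0.600 | 0.881 | 1.47 |
| Occlusion | 2/3 | 0.333 | 0.650 | 1.95 |

**Observation 1: moderate corruption already has a substantial cost.** At the 10% flip rate used in [4], full capacity takes about $K^{1.36}$ weights. Under the independent noise (7), it takes at least $K^{1.17}$. The memory representation uses $KD$ weights, but it makes $K$ reads per step.

**Observation 2: no fixed power of $K$ suffices for all corruption levels.** As the query becomes uninformative, $C_*\to0$ and $\nu_*=\Theta(C_*)$. Hence $y_*/C_*\to\infty$.

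**Observation 3: the bounds are consistent with [4].** The compression experiment there stores 20 images and uses a fixed mask, which is outside (A1). The estimate in its Corollary 1 lets $Y$ be independent of $K$. However, it covers only a total descent time below $(1+2K\beta e^{\beta/2})^{-1}$ at inverse temperature $\beta$, and it does not assert retrieval.

## 5 Conclusion

For random binary patterns, the noise (2) at subexponential precision, and subexponentially many reads, the best capacity exponent of a distributed DenseAM is $C(y)$. Parities of a single order attain it in one sweep. Other features and deeper recurrence cannot raise it. Natural next questions are the exact tradeoff when exponentially many reads are allowed, and the corresponding law for patterns on the sphere.

## A Limitations

(i) We treat additive storage of uniform binary patterns, and retrieval of a given pattern from a random corruption. We do not treat other learning rules or adversarial queries.

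(ii) The noise in (A2) scales with the standard deviation of a read. If rare patterns dominate the variance, this can be much larger than the typical fluctuation of the read. Theorem 4 avoids that scaling, but gives only a lower bound on $Y$. We do not claim that $C(y)$ is the capacity under (7).

(iii) A network that applies a separate nonlinearity to every weight makes $Y$ reads. Theorem 2 applies to it, but the converse in Theorem 3 does not.

(iv) We count weights and reads, and not the cost of evaluating the features.

## B Detailed proofs and discussions

### B.1 Parameters and proof of Proposition 1

We associate a one-bit matrix $w$ with each corruption. Its rows are the query symbols $+,-$ (and $0$ for occlusion), and its columns are the pattern bits:

$$
w_{\rm flip}=\begin{pmatrix}1&z\\z&1\end{pmatrix},\qquad w_{\rm occ}=\begin{pmatrix}1&0\\0&1\\z&z\end{pmatrix}.
$$

For flips, $z$ is given by (6). The roots are real and positive because $1-2\nu\ge2\sqrt{\tau(1-\tau)}$, and their product is $\tau/(1-\tau)$. Thus $z^2\le\tau/(1-\tau)<1$, with equality in the first inequality only at $\nu=\nu_*$. The singular values of $w$ are $(\sigma_0,\sigma_1)=(1+z,1-z)$. We put $\gamma=0$.

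For occlusion, take $z>0$ with $2z^2=\tau/(1-\nu-\tau)$. The singular values are $(\sigma_0,\sigma_1)=(\sqrt{1+2z^2},1)$. We put $\gamma=h(\tau)-\tau$.

In both cases $|\mathcal X|\le2^{(1+\gamma)D}$ when $\tau D$ is an integer, and

$$
C(y)=h(\nu)+2\big[(1-\nu)\log\sigma_0+\nu\log\sigma_1-\tau\log z-h(\tau)\big]+\gamma.\tag{8}
$$

For flips this is the definition. For occlusion the right side is $h(\nu)+(1-\nu)h(\frac\tau{1-\nu})-h(\tau)$, which equals (5) by the chain rule for entropy. In both cases the derivative of the bracket with respect to $z$ vanishes at the chosen $z$.

Define $p$ by $(\sigma_0/\sigma_1)^p=(1-\nu)/\nu$. Then $\nu=\sigma_1^p/(\sigma_0^p+\sigma_1^p)$, so

$$
\log(\sigma_0^p+\sigma_1^p)=h(\nu)+p\big[(1-\nu)\log\sigma_0+\nu\log\sigma_1\big].\tag{9}
$$

The sign of $p-2$ is that of $(1-\nu)\sigma_1^2-\nu\sigma_0^2$. For flips and occlusion, respectively, this quantity equals

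$$
\frac{(1-z^2)\big(\tau-(1-\tau)z^2\big)}{z}\qquad\text{and}\qquad\frac{(1-\nu)(1-\tau-2\nu)}{1-\nu-\tau}.
$$

Hence $p>2$ for $\nu<\nu_*$, and $p=2$ at $\nu=\nu_*$.

*Proof of Proposition 1.* Continuity is clear from the formulas. For $y<y_*$, stationarity in $z$ gives

$$
\frac{dC}{d\nu}=\log\frac{1-\nu}\nu-2\log\frac{\sigma_0}{\sigma_1},\qquad\text{so}\qquad C'(y)=1-\frac2p\in(0,1).\tag{10}
$$

For occlusion, the endpoint values follow directly from (5). For flips, $z\to\tau/(1-\tau)$ as $\nu\to0$, which gives $C\to0$. At $\nu_*$ we have $p=2$ and $z^2=\tau/(1-\tau)$, so (8) and (9) give

$$
C=\log(2+2z^2)-\tau\log z^2-2h(\tau)=1-h(\tau).
$$

The remaining claims follow from (10). ∎

### B.2 Proof of Proposition 2

Choose $\nu<\nu_*$ with $h(\nu)\le y$ and $\alpha<C(h(\nu))$. Put $n=\lfloor\nu D\rfloor$ and $N=D-1$. The parities are centered and orthonormal, so $\Sigma=I$. The local field is

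$$
f_i(x)=\sum_{S\ni i}T_S\prod_{j\in S\setminus\{i\}}x_j.
$$

Let $x^{(j)}$ agree with $\xi^1$ on the first $j$ coordinates and with $x$ on the others. It suffices to verify the $2D$ inequalities $\xi^1_if_i(x^{(i-1)})>0$ and $\xi_i^1f_i(\xi^1)>0$. Condition on $(x,\xi^1)$, which fixes all these states.

*Occlusion.* If $m\ge N-t$ coordinates other than $i$ are nonzero, then $\xi_i^1f_i$ has mean $\binom m{n-1}$ and variance at most $2K\binom m{n-1}$. By Chebyshev's inequality, each condition fails with probability at most

$$
2K\Big/\binom{N-t}{n-1}=2^{(\alpha-C(h(\nu)))D+o(D)}.
$$

*Flips.* If $d\le t$ coordinates other than $i$ are wrong, then $\xi_i^1f_i$ has variance at most $2K\binom N{n-1}$. Its mean is the Krawtchouk value $F(d)$: the sum of all parities of order $n-1$ on an $N$-bit string with $d$ minus signs.

Put $\nu'=(n-1)/N$, $\tau'=t/N$ and $b=1-2\nu'$. Each of these parities is an eigenfunction of the adjacency matrix of the cube, with eigenvalue $bN$. Therefore

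$$
(N-d)F(d+1)+dF(d-1)=bNF(d).\tag{11}
$$

For large $D$ we have $b^2>4\tau'(1-\tau')$. For $0\le s\le\tau'$, let $r(s)$ be the larger root of $(1-s)r^2-br+s$. This polynomial is positive at $r=1$, and the product of its roots is less than one. So $0<r(s)<1$. The polynomial increases with $s$ when $|r|<1$, so $r(s)$ is nonincreasing.

We claim that $F(d+1)/F(d)\ge r(d/N)$ for $d<t$. At $d=0$ both sides equal $b$. For the inductive step, put $s=d/N$. The inductive hypothesis and monotonicity give $F(d)/F(d-1)\ge r(s)$, so (11) yields

$$
(1-s)\frac{F(d+1)}{F(d)}\ge b-\frac s{r(s)}=(1-s)\,r(s).
$$

By stationarity in $z$ and the formula for the product of the roots,

$$
\partial_s\Lambda(\nu',s)=\log\frac{s}{(1-s)z}=\log r(s).
$$

Also $\Lambda(\nu',s)\to0$ as $s\to0$. For every $d\le t$ we thus have

$$
\log\frac{F(d)}{F(0)}\ge\sum_{j<d}\log r(j/N)\ge N\int_0^{\tau'}\log r(s)\,ds=N\Lambda(\nu',\tau').
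$$

Since $F(0)=\binom N{n-1}$, Chebyshev's inequality again bounds each failure probability by $2^{(\alpha-C(h(\nu)))D+o(D)}$. A union bound completes both cases. ∎

### B.3 Proof of Theorem 1

**Lemma 1.** *Let $p\ge2$, and let $M$ be a $2\times2$ block matrix with square blocks of equal size. Suppose the diagonal blocks have $p$-norm at most $a$ and the other two have $p$-norm at most $b$. Then $\|M\|_p^p\le(a+b)^p+|a-b|^p$.*

*Proof.* Write $M=M_0+M_1$ for its block-diagonal and off-diagonal parts. Then $\|M_0\|_p\le2^{1/p}a$ and $\|M_1\|_p\le2^{1/p}b$. Conjugation by $\operatorname{diag}(I,-I)$ takes $M$ to $M_0-M_1$, so these two matrices have the same norm. Now apply (4), noting that $(a+b)^p+|a-b|^p$ is nondecreasing in each of $a,b\ge0$. ∎

**Lemma 2.** *Let $w$ be either matrix from B.1, and let $p\ge2$ be real. If a real matrix $A$ satisfies $|A(x,\xi)|\le\prod_{i=1}^Dw(x_i,\xi_i)$ for all $x,\xi$, then*

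$$
\|A\|_p^p\le(\sigma_0^p+\sigma_1^p)^D.
$$

*Proof.* We use induction on $D$, the case $D=0$ being trivial. Split $A$ according to the last coordinates of $x$ and $\xi$, and divide it by $(\sigma_0^p+\sigma_1^p)^{(D-1)/p}$. By induction, each block now has $p$-norm at most the corresponding entry of $w$. We must show that $\|A\|_p^p\le\sigma_0^p+\sigma_1^p$. For flips, this is Lemma 1.

For occlusion, write

$$
A=\begin{pmatrix}A_1&0\\0&A_2\\B_1&B_2\end{pmatrix},\qquad\|A_i\|_p\le1,\quad\|B_i\|_p\le z.
$$

Put $q=p/2$, $P_i=A_i^\top A_i$, $P=\operatorname{diag}(P_1,P_2)$ and $B=(B_1\ B_2)$. Then $\|A\|_p^p=\operatorname{tr}(P+B^\top B)^q$, and the required bound is $(1+2z^2)^q+1$.

*Case $q\ge2$.* By Hölder's inequality, the diagonal blocks of $P+B^\top B$ have $q$-norm at most $1+z^2$, and the other blocks have $q$-norm at most $z^2$. Lemma 1 with exponent $q$ gives the bound.

*Case $1\le q<2$.* We show that

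$$
\operatorname{tr}(P+B^\top B)^q\le\frac12\sum_{i=1}^2\Big[\operatorname{tr}(P_i+2B_i^\top B_i)^q+\operatorname{tr}P_i^q\Big].\tag{12}
$$

The triangle inequality bounds the right side by $(1+2z^2)^q+1$, so this suffices. At $q=1$, (12) is an equality.

For $s>0$, write $\ell_s(X)=\ln\det(I+X/s)$ and $X_i=B_i(P_i+sI)^{-1}B_i^\top$. The identity $\det(I+UV)=\det(I+VU)$ and the concavity of $\ln\det$ give

$$
\begin{aligned}
\ell_s(P+B^\top B)&=\ell_s(P)+\ln\det(I+X_1+X_2)\\
&\ge\ell_s(P)+\frac12\sum_i\ln\det(I+2X_i)\\
&=\frac12\sum_i\big[\ell_s(P_i+2B_i^\top B_i)+\ell_s(P_i)\big].
\end{aligned}
$$

For $1<q<2$ and $X\succeq0$, rescaling $s$ for each eigenvalue shows that

$$
\operatorname{tr}X^q=c_q\int_0^\infty\Big[\frac{\operatorname{tr}X}s-\ell_s(X)\Big]s^{q-1}\,ds
$$

for a constant $c_q>0$. Substitute this into both sides of (12). The trace terms agree by the case $q=1$, and the inequality for $\ell_s$ proves (12). ∎

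*Proof of Theorem 1.* Take $z$ and $p\ge2$ from B.1. Let $A(x,\xi)=\operatorname{sign}k(x,\xi)$ when $x$ is a possible query for $\xi$, and let $A(x,\xi)=0$ otherwise. On such pairs $\prod_iw(x_i,\xi_i)=z^t$. So Lemma 2 applies to $z^tA$, after adding zero rows for strings outside $\mathcal X$.

The pair $(x,\xi^1)$ is uniform over these $2^D\binom Dt$ pairs. Using (3) and $\binom Dt\ge2^{h(\tau)D}/(D+1)$, we get

$$
\begin{aligned}
\mathbb E|k(x,\xi^1)|&=\frac{\sqrt{|\mathcal X|2^D}}{2^D\binom Dt}\operatorname{tr}(A^\top\bar k)\\
&\le(D+1)\,2^{(\gamma/2-h(\tau))D}\,z^{-t}\,(\sigma_0^p+\sigma_1^p)^{D/p}\,2^{(1/2-1/p)yD}.
\end{aligned}
$$

Either $y=h(\nu)$ or $p=2$, so we may replace $y$ by $h(\nu)$ in the last factor. By (8) and (9), the bound then equals $(D+1)2^{C(y)D/2}$. The statement about rank follows by scaling, since $\|\bar k\|_1\le\sqrt{\operatorname{rank}k}\,\|\bar k\|_2$. ∎

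### B.4 Proofs of Theorems 2 and 3 and Corollary 1

**Lemma 3.** *Fix vectors $m,v$, and let $G\sim\mathcal N(0,I)$. Consider a deterministic procedure that makes at most $R$ adaptive linear reads. Let $\Pi$ be the orthogonal projection onto the span of the read vectors it uses on input $m+G$. Its transcripts on the inputs $m+G$ and $m+v+G$ have total variation distance at most $\sqrt{2\,\mathbb E\|\Pi v\|}$.*

*Proof.* By Gram–Schmidt we may assume that the read vectors $u_j$ are orthonormal, omitting reads whose answers are already determined. Given the earlier answers, the unobserved component of $G$ is still standard Gaussian. So the $j$th answer is normal with variance one. Its mean is $\langle u_j,m\rangle$ on the first input and $\langle u_j,m+v\rangle$ on the second.

Fix $\theta>0$. Stop the procedure just before any read that would make $\sum_j\langle u_j,v\rangle^2$ exceed $\theta^2$. By the chain rule, the two stopped transcripts have relative entropy at most $\theta^2/2$ nats. By Pinsker's inequality, they can be coupled to agree except with probability $\theta/2$.

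If they agree and no stop occurs, the full transcripts agree. On the first input, a stop occurs with probability $\Pr[\|\Pi v\|>\theta]\le\mathbb E\|\Pi v\|/\theta$. The distance is therefore at most $\theta/2+\mathbb E\|\Pi v\|/\theta$. Optimize over $\theta$. ∎

*Proof of Theorem 2.* Subtract the known mean of $\mathbf T$, restrict to the range of $\Sigma$, and change basis. These operations preserve linear reads and do not increase the dimension. We may thus assume $\mathbb E\varphi=0$ and $\Sigma=I$. Then

$$
\frac{\mathbf T}{\delta\sqrt K}=m+v+G,\qquad v=\frac{\varphi(\xi^1)}{\delta\sqrt K},
$$

where $G$ is standard Gaussian and $m$ depends only on $\xi^2,\dots,\xi^K$.

Let the *reference experiment* run the same procedure, with the same query, on $m+G$. Let $\omega$ consist of $\xi^2,\dots,\xi^K$, the noise $G$ and the procedure's coins. Then $\omega$ is independent of $(x,\xi^1)$. In the reference experiment, the output and the projection $\Pi$ are functions of $(x,\omega)$.

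Apply Lemma 3 conditionally on the patterns, the query and the coins, and then use Jensen's inequality. The laws of $(\xi^1,\hat\xi)$ in the two experiments are within total variation distance $\sqrt{2\,\mathbb E\|\Pi v\|}$.

To bound this expectation, let $g$ be an independent standard Gaussian vector. Then

$$
\|\Pi\varphi(\xi^1)\|=\sqrt{\pi/2}\;\mathbb E_g\big|\langle\Pi g,\varphi(\xi^1)\rangle\big|.\tag{13}
$$

For fixed $(\omega,g)$, the kernel $k(x,\xi)=\langle\Pi(x,\omega)g,\varphi(\xi)\rangle$ has rank at most $Y$. It satisfies $\|\bar k\|_2^2=\mathbb E_x\|\Pi g\|^2$, whose mean over $g$ is at most $R$. Theorem 1 and Jensen's inequality give

$$
\mathbb E\|\Pi v\|\le\sqrt{\frac\pi2}\,(D+1)\sqrt{\frac{R\,2^{C(y)D}}{\delta^2K}}.
$$

Since $(2\pi)^{1/4}<2$, the distance between the experiments is at most $\Delta$.

In the reference experiment, $\hat\xi$ is independent of $\xi^1$ given $x$. Its expected fraction of wrong bits is therefore at least $\varepsilon_0$. Given $x$, the pattern is uniform on $\binom Dt\ge2^t$ strings for flips, and on $2^t$ strings for occlusion. So exact recovery has probability at most $2^{-t}$. Both quantities change by at most $\Delta$ in the true experiment. ∎

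*Proof of Theorem 3 and Corollary 1.* Part 1 is Proposition 2. For part 2, apply Theorem 2 with $t/D$ in place of $\tau$. By continuity of $C$, we get $\Delta=2^{-\Omega(D)}$.

The first claims of the corollary now follow from Proposition 1. For the last claim, apply Theorem 2 with $y=\alpha+o(1)$. Success forces $\Delta\ge1-o(1)$, which is the stated bound on $R$. ∎

### B.5 Proof of Theorem 4

Since $C(\alpha)<\alpha$, we may increase $y$ and assume $y\ge\alpha$. Put

$$
M=\mathbb E\,\varphi(\xi)\varphi(\xi)^\top,\qquad\widehat M=\sum_{\mu\ge2}\varphi(\xi^\mu)\varphi(\xi^\mu)^\top.
$$

Given the patterns and $g_1$, the vector (7) is Gaussian with covariance $V=\delta^2\big(\widehat M+(K/Y)I\big)$. This matrix does not depend on $(x,\xi^1,g_1)$.

We use the matrix Chernoff bound [22] in the following form. Suppose that independent $Y\times Y$ matrices satisfy $0\preceq X_j\preceq I/a$ and $\sum_j\mathbb EX_j=I$. Then $\sum_jX_j\succeq I/2$, except with probability at most $Ye^{-a/8}$.

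Take $a=D^2$ and $W=(K-1)M+aI$. Apply the bound to the matrices $W^{-1/2}\varphi(\xi^\mu)\varphi(\xi^\mu)^\top W^{-1/2}$ for $\mu\ge2$, together with $a$ copies of $W^{-1}$. With probability $1-o(1)$ we get $\widehat M+aI\succeq W/2$. Since $K2^{-yD}\le\min(1,K/Y)$, on this event

$$
V\succeq\frac{\delta^2K2^{-yD}}{a}(\widehat M+aI)\succeq\eta^2(KM+I),\qquad\eta^2=\frac{\delta^2K2^{-yD}}{4D^2}.\tag{14}
$$

Condition on patterns $\xi^2,\dots,\xi^K$ that satisfy (14). Reads of $\mathbf T$ are equivalent to reads of $V^{-1/2}\mathbf T$, whose noise is standard Gaussian. Use the reference experiment from B.4, now with

$$
v=(1+\delta g_1)V^{-1/2}\varphi(\xi^1).
$$

The kernel arising from (13) is $k(x,\xi)=\langle u(x),\varphi(\xi)\rangle$, where $u(x)=V^{-1/2}\Pi(x,\omega)g$. By (14),

$$
K\,u^\top Mu+\|u\|^2\le\|\Pi g\|^2/\eta^2.
$$

Put $b^2=\mathbb E_x\|\Pi g\|^2/\eta^2$. The first term on the left gives $\|\bar k\|_2\le b/\sqrt K$. The second term, with $\|\varphi\|\le1$ and $\|UU'\|_1\le\|U\|_2\|U'\|_2$, gives $\|\bar k\|_1\le b$. Theorem 1 therefore applies to $\sqrt K\,k/b$, with $\alpha$ in place of $y$ and $t/D$ in place of $\tau$. (If $b=0$, then $k=0$.) It yields

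$$
\mathbb E|k(x,\xi^1)|\le b\,K^{-1/2}\,2^{C(\alpha)D/2+o(D)}.
$$

We have $\mathbb E_g\,b\le\sqrt R/\eta$ and $\mathbb E|1+\delta g_1|\le2$, and $g_1$ is independent of the reference experiment. Hence

$$
\mathbb E\|\Pi v\|\le2^{(C(\alpha)+y-2\alpha)D/2+o(D)}\longrightarrow0.
$$

Lemma 3 now gives complete failure, as in the proof of Theorem 2. ∎
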